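# A Short Proof of the Noisy-Distance Bounds for Attribute Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the result of Bshouty, Jackson, and Tamon that the *noisy distance* of a class governs the cost of learning it under the uniform distribution with attribute noise. The lower bound follows from one coupling. For classes closed under complement, the upper bound follows from one variance computation. In other classes the noise may erase a single Fourier coefficient, and we recover it as a quantile of the part already learned, with no further examples. This works for every target that is not close to the complement of the erased parity. The exception is necessary: we show that the upper bound as printed in the 2001 manuscript is false, and that our correction is sharp up to a constant factor.

## 1 Introduction

Learning from examples whose attributes have been flipped at random goes back to Shackelford and Volper [10]. Goldman and Sloan [5] showed that unknown, unequal flip rates can make learning impossible, while Decatur and Gennaro [3] gave algorithms for known rates.

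Bshouty, Jackson, and Tamon [2] allowed an arbitrary noise distribution and took the examples to be uniform. Their main result has two halves, both expressed through the noisy distance $\Delta$ of the class. Learning needs on the order of $1/\Delta$ examples (their Theorem 2). Conversely, suppose the class can be learned in the style of Linial, Mansour, and Nisan [7] from the Fourier coefficients in a set $T$, and contains the parities indexed by $T$. Then it can be learned under known noise with overhead polynomial in $1/\Delta$ (their Theorem 8).

This paper gives short proofs of both halves. For the lower bound, a coupling replaces the hybrid argument and the analysis of the Bayes predictor.

The proof of the upper bound in [2] first characterizes $\Delta$ in Fourier terms, and deduces that the noise nearly erases at most one coefficient. It estimates the others by Chernoff and union bounds. It then splits into cases on the size of the last coefficient, using Parseval's identity, and draws another sample to find its sign. That sample need not have polynomial size, as a note in the manuscript points out. We replace the first step by the triangle inequality, the second by a variance computation, and the rest by one observation:

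> If $f$ is Boolean, $\chi$ is a parity, and $g=f-t\chi$, then $\chi g$ takes only the values $1-t$ and $-1-t$. Hence $t=1-\max(\chi g)$, unless $f=-\chi$.

Both printed statements need corrections, and it is the corrected statements that we prove. The lower bound needs $\epsilon/2$ in place of $\epsilon$, and $1-2\delta$ in place of $1-\delta$. The upper bound must exclude targets near $-\chi$ when $\chi$ is erased, since otherwise exponentially many examples may be required (Appendix A). No target is excluded if the class is closed under complement, as is $AC^0$, the application in [2]. Our comparisons are with the 2001 manuscript. We recall that the journal version assumes closure under complement, but have not been able to check its text, and we claim no novelty for that assumption.

Several ingredients are borrowed. Lemma 1, the rescaled coefficient estimates, and the fact that at most one coefficient is erased come from [2]; we reprove what we use. The coupling is an instance of Le Cam's two-point method [6]. Taking the sign of a Fourier approximation is from [7], and mean-square analysis is standard in statistical deconvolution [4]. Constraints on the values of a signal have been used to restore missing frequencies in other settings [8, 9]. We know of no earlier source for the quantile step or the counterexample.

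## 2 Definitions and Notation

Boolean functions map $\{0,1\}^n$ to $\{-1,+1\}$. Probabilities over the cube are uniform, and $\|u\|^2=\mathbf E[u^2]$. The parities $\chi_c(x)=(-1)^{c\cdot x}$ form an orthonormal basis, and $\hat f(c)=\mathbf E[f\chi_c]$. A hypothesis $h$ is *$\epsilon$-good* for $f$ if $\Pr[h\ne f]<\epsilon$.

A *$(D,R)$-noisy example* of $f$ is a pair $(z,y)=(x\oplus a,\ bf(x))$. Here $x$ is uniform, $a\sim D$ is a vector, $b\sim R$ is a sign, and the three are independent. Let $\eta=\Pr[b=-1]<1/2$, and put
$$\rho=1-2\eta,\qquad \alpha_c=\mathbf E_{a\sim D}[\chi_c(a)],\qquad Nf(x)=\mathbf E_{a\sim D}[f(x\oplus a)].$$
Thus $N\chi_c=\alpha_c\chi_c$. As in [2], the noise is *known* if $\eta$ and the $\alpha_c$ are available exactly.

**Definition 1** ([2]) *The* noisy distance *of two functions, and of a class $C$, is given by*
$$\Delta_D(f,g)=\tfrac12\mathbf E|Nf-Ng|,\qquad \Delta_D^\epsilon(C)=\min\{\Delta_D(f,g): f,g\in C,\ \Pr[f\ne g]>\epsilon\}.$$

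We assume that the minimum is over a nonempty set.

**Definition 2** *A class $C$ is* $\tau$-concentrated on $T$ *if $\sum_{c\notin T}\hat f(c)^2\le\tau$ for all $f\in C$.*

An *LMN-style* algorithm is one that is given such a set $T$ and outputs the sign of an estimate of $\sum_{c\in T}\hat f(c)\chi_c$.

## 3 Model Transformation

Attribute noise on a uniform point can be regarded as noise on its label.

**Lemma 1** *In a noisy example $(z,y)$ of $f$, the point $z$ is uniform and $\mathbf E[y\mid z]=\rho Nf(z)$.*

**Proof** For each fixed $(a,b)$ the point $z=x\oplus a$ is uniform. So $z$ is independent of $(a,b)$, and $y=bf(z\oplus a)$. □

Since $y$ is a sign, the lemma determines the distribution of $(z,y)$.

## 4 Sample Complexity Lower Bound

We generate examples for two targets from the same randomness, so that they rarely differ.

**Theorem 2** *Suppose an algorithm draws at most $m$ noisy examples and, for every target in $C$, outputs an $(\epsilon/2)$-good hypothesis with probability at least $1-\delta$. Then*
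$$m\,\rho\,\Delta_D^\epsilon(C)\ge 1-2\delta.$$

**Proof** Let $f,g$ attain $\Delta=\Delta^\epsilon_D(C)$. Draw $z$ uniformly from the cube and, independently, $r$ uniformly from $[-1,1]$. By Lemma 1,
$$\bigl(z,\ \operatorname{sign}(\rho Nf(z)-r)\bigr)\quad\text{and}\quad\bigl(z,\ \operatorname{sign}(\rho Ng(z)-r)\bigr)$$
are distributed as noisy examples of $f$ and $g$. They differ with probability $\rho\Delta$. Run the algorithm for both targets on $m$ independent such pairs, with the same coins. The outputs differ with probability at most $m\rho\Delta$. No hypothesis is $(\epsilon/2)$-good for both targets, so either the outputs differ or some run fails. Hence $1\le m\rho\Delta+2\delta$. □

For $\rho=1$ the coupling bounds the advantage of every distinguisher by $m\Delta$, which is the claim proved in [2].

The printed learning statement does need the two adjustments. Let $D$ flip only $x_1$, with probability $1/2$. Let $C=\{f_+,f_-\}$, where $f_\pm$ equals $\pm(-1)^{x_1}$ if $x_2=0$ and equals $1$ otherwise. Then $\Delta_D^{1/3}(C)=0$. Yet the constant $1$ is $(1/3)$-good for both targets, and a random guess is exactly right with probability $1/2$.

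## 5 Upper Bounds

Fix $0<\epsilon<1/2$ and let $\Delta=\Delta_D^\epsilon(C)>0$. Any positive lower bound on this quantity serves equally well. As in [2], the learner is given $\Delta$ and a set $T$ such that $\chi_c\in C$ for all $c\in T$. Call $c\in T$ *faint* if $|\alpha_c|<\Delta/2$.

**Lemma 3** *At most one index is faint. If $C$ is closed under complement, none is.*

**Proof** Distinct parities disagree on half of the cube. So for $c\ne c'$ in $T$,
$$\Delta\le\tfrac12\mathbf E|\alpha_c\chi_c-\alpha_{c'}\chi_{c'}|\le\tfrac12(|\alpha_c|+|\alpha_{c'}|).$$
If $-\chi_c\in C$, then $\Delta\le\Delta_D(\chi_c,-\chi_c)=|\alpha_c|$. □

We give the accuracy its own name $\gamma$. The corrected form of Theorem 8 of [2] is the case $\gamma=\epsilon$.

**Theorem 4** *Let $C$ be $(\gamma/2)$-concentrated on $T$, and let the noise be known. There is an algorithm that uses*
$$m=\left\lceil\frac{128\,|T|}{\gamma\,\delta\,\rho^2\Delta^2}\right\rceil$$
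*examples and time polynomial in $n,|T|,1/\gamma,1/\delta,1/\rho,1/\Delta$, with the following guarantee. With probability at least $1-\delta$ it outputs a $\gamma$-good hypothesis, for every target $f\in C$ such that*
$$\Pr[f=\chi_c]\ge20\gamma\quad\text{whenever $c$ is faint.}\tag{$*$}$$

**Proof** Let $L$ be the set of indices in $T$ that are not faint. From the examples $(z_i,y_i)$ form
$$p=\sum_{c\in L}\beta_c\chi_c,\qquad \beta_c=\frac1{m\rho\alpha_c}\sum_{i=1}^m y_i\chi_c(z_i).$$
By independence of $x,a,b$ we have $\mathbf E[y\chi_c(z)]=\rho\alpha_c\hat f(c)$. So $\beta_c$ has mean $\hat f(c)$ and variance at most $4/(m\rho^2\Delta^2)$. Therefore
$$\mathbf E\sum_{c\in L}(\beta_c-\hat f(c))^2\le\frac{\gamma\delta}{32}.$$
Let $g$ be $f$ with its faint Fourier term, if any, deleted. By Markov's inequality, with probability at least $1-\delta/2$,
$$\|p-g\|^2=\sum_{c\in L}(\beta_c-\hat f(c))^2+\sum_{c\notin T}\hat f(c)^2<\frac{\gamma}{16}+\frac\gamma2=\frac{9\gamma}{16}.\tag{1}$$
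Fix such a $p$. If no index is faint, then $g=f$ and we output $\operatorname{sign}(p)$. It errs only where $|p-g|\ge1$, so it is $\gamma$-good.

Otherwise write $f=g+t\chi$, where $\chi$ is the faint parity. By $(*)$ we may assume $20\gamma\le1$. Evaluate $\chi p$ at $M=\lceil1/(\delta\gamma^2)\rceil$ independent uniform points; this needs no labels. Let $\theta$ be the $\lceil10\gamma M\rceil$-th largest value, and output
$$h=\operatorname{sign}\bigl(p+(1-\theta)\chi\bigr).$$

Since $\chi g=\chi f-t$, the function $\chi g$ is at most $1-t$ everywhere. By $(*)$ it equals $1-t$ with probability at least $20\gamma$. By (1), $\Pr[|p-g|\ge1/4]<9\gamma$. Hence
$$\Pr[\chi p\ge 1-t+\tfrac14]<9\gamma,\qquad \Pr[\chi p>1-t-\tfrac14]>11\gamma.$$
By Chebyshev's inequality, the empirical frequency of either event is off by $\gamma$ or more with probability at most $1/(4M\gamma^2)\le\delta/4$. So with probability at least $1-\delta/2$, fewer than $10\gamma M$ points lie in the first event and more than $10\gamma M$ lie in the second. In that case $|1-\theta-t|<1/4$. Finally,
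$$p+(1-\theta)\chi-f=(p-g)+(1-\theta-t)\chi,$$
so $h$ errs only where $|p-g|>3/4$. By (1), this has probability less than $\gamma$. □

Condition $(*)$ excludes only targets within distance $20\gamma$ of the single function $-\chi$. In two general situations it excludes nothing.

**Corollary 5** *The guarantee of Theorem 4 holds for every $f\in C$ if (a) $C$ is closed under complement, or (b) $\gamma\le\Delta/40$.*

**Proof** In case (a) no index is faint. In case (b), let $c$ be faint and $\chi=\chi_c$. If $\Pr[f\ne\chi]\le\epsilon$, then $\Pr[f=\chi]>1/2\ge\Delta/2$. Otherwise, since $\mathbf E|Nu|\le\mathbf E|u|$ for every $u$,
$$\Delta\le\tfrac12\mathbf E|N(f+\chi)-2\alpha_c\chi|\le\Pr[f=\chi]+|\alpha_c|.\tag{2}$$
Either way $\Pr[f=\chi]\ge\Delta/2\ge20\gamma$. □

**Remark on constants.** For error $\epsilon$ we asked for $(\epsilon/2)$-concentration. This is the usual noise-free requirement, and the statement in [2] allows such a factor by writing $T_{O(\epsilon)}$. If only $\epsilon$-concentration is given, taking $\gamma=2\epsilon$ gives error below $2\epsilon$.

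Randomized rounding, in the manner of [1], removes even this factor. In a successful run the output is $\operatorname{sign}(q)$ for a polynomial $q$ with $fq\ge3/4-|p-g|$. Predict $\operatorname{sign}(q-W)$ instead, where $W$ is a fresh sum of two independent uniform variables on $[-3/8,3/8]$. The variable $W$ is symmetric, and $\Pr[W\ge3/4-s]\le8s^2/9$ for all $s\ge0$. So the error is at most $\frac89\|p-g\|^2<\gamma/2=\epsilon$.

## References

[1] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis. In *Proceedings of STOC*, 253–262, 1994.

[2] N. H. Bshouty, J. C. Jackson, C. Tamon. Uniform-Distribution Attribute Noise Learnability. Manuscript, October 5, 2001. Other versions: *Proceedings of COLT*, 75–80, 1999; *Information and Computation*, **187**(2):277–290, 2003.

[3] S. Decatur, R. Gennaro. On Learning from Noisy and Incomplete Examples. In *Proceedings of COLT*, 353–360, 1995.

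[4] J. Fan, Y. K. Truong. Nonparametric Regression with Errors in Variables. *Annals of Statistics*, **21**(4):1900–1925, 1993.

[5] S. Goldman, R. Sloan. Can PAC Learning Algorithms Tolerate Random Attribute Noise? *Algorithmica*, **14**(1):70–84, 1995.

[6] L. Le Cam. Convergence of Estimates under Dimensionality Restrictions. *Annals of Statistics*, **1**(1):38–53, 1973.

[7] N. Linial, Y. Mansour, N. Nisan. Constant Depth Circuits, Fourier Transform, and Learnability. *Journal of the ACM*, **40**(3):607–620, 1993.

[8] Y. Mao. Reconstruction of Binary Functions and Shapes from Incomplete Frequency Information. arXiv:1104.0446, 2011.

[9] O. Melnyk, P. Römer. Background Denoising for Ptychography via Wigner Distribution Deconvolution. arXiv:2402.15353, 2024.

[10] G. Shackelford, D. Volper. Learning k-DNF with Noise in the Attributes. In *Proceedings of COLT*, 97–103, 1988.

[11] A. Shamir. How to Share a Secret. *Communications of the ACM*, **22**(11):612–613, 1979.

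## Appendix A

We show that no algorithm can dispense with $(*)$. The proofs above do not depend on this appendix. The construction hides the sign of the faint coefficient in a random polynomial, as in Shamir's secret sharing [11].

**Theorem 6** *For every $k=2^\ell\ge8$ there are a class $C$ on $n=1+\ell+2k$ variables, a distribution $D$, and a one-element set $T$ such that:*

1. *$C$ contains the parity indexed by $T$ and is $(1/k)$-concentrated on $T$.*
2. *$\Delta_D^\epsilon(C)\ge1/(8k)$ whenever $2/k\le\epsilon\le1/4$.*
3. *Even without label noise, every algorithm that draws at most $2^{k-1}$ examples fails, for some target, to output a $(1/4)$-good hypothesis with probability at least $1/2$.*

**Proof** Identify the field $F$ of order $2^k$ additively with $\{0,1\}^k$, and let $d=2^{k-1}$. Write a point as $(x_1,w,u,v)\in\{0,1\}\times\{0,1\}^\ell\times F\times F$. Let $T$ index the parity $\chi=(-1)^{x_1}$, and let $D$ flip only $x_1$, with probability $1/2$.

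Let $\mathcal P_+$ consist of the polynomials over $F$ of degree less than $d$, including $0$. Let $\mathcal P_-$ consist of the monic polynomials of degree $d$. For a sign $\sigma$ and $P\in\mathcal P_\sigma$, define
$$S_P=\{w=0,\ \langle P(u),v\rangle=1\},\qquad f_P=\begin{cases}1&\text{on }S_P,\\ \sigma\chi&\text{elsewhere,}\end{cases}$$
where $\langle\cdot,\cdot\rangle$ is the inner product modulo 2. Let $C$ be the set of all $f_P$. The set $S_P$ does not depend on $x_1$, so $Nf_P$ is its indicator function. Its measure $\mu_P$ is at most $1/(2k)$.

(1) We have $f_0=\chi$. The coefficient of $\chi$ in $f_P$ is $\sigma(1-\mu_P)$, so the remaining Fourier weight is $1-(1-\mu_P)^2\le1/k$.

(2) Two functions with the same $\sigma$ agree wherever $w\ne0$, so they differ with probability at most $1/k<\epsilon$. If $P\in\mathcal P_+$ and $Q\in\mathcal P_-$, then $P-Q$ has degree $d$, so it is nonzero on at least half of $F$. Thus
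$$\Delta_D(f_P,f_Q)=\tfrac12\Pr[w=0,\ \langle(P-Q)(u),v\rangle=1]\ge\frac12\cdot\frac1k\cdot\frac12\cdot\frac12.$$

(3) Choose $\sigma$ uniformly, and then $P$ uniformly from $\mathcal P_\sigma$. By Lemma 1 the observed points are independent of the target. Given those points, the distribution of the labels depends only on the values of $P$ at $d$ or fewer distinct elements of $F$. The $d$ lower coefficients of $P$ are uniform, so by interpolation these values are independent and uniform for either $\sigma$. Hence the output $h$ is independent of $\sigma$.

A $(1/4)$-good $h$ satisfies $\Pr[h\ne\sigma\chi]<1/4+\mu_P<1/2$. For a given $h$ this holds for at most one $\sigma$. So the average success probability is at most $1/2$. □

Now fix any $\epsilon\le1/4$, take $\delta=1/3$, and let $k$ grow. The same one-element set serves as $T_{\kappa\epsilon}$ for every constant $\kappa>0$, and $1/\Delta=O(n)$. (For accuracies below $2/k$, an LMN-style algorithm can use all indices.) Theorem 8 of the 2001 manuscript would then give polynomial time, whereas $2^{\Omega(n)}$ examples are necessary.

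Finally, take $\gamma=\epsilon=2/k$, so that $\gamma\le16\Delta$. The faint index has $\alpha_c=0$, so the argument leading to (2) gives $\Pr[f=\chi]\ge\gamma/16$ for every $f\in C$. Thus $20\gamma$ in $(*)$ cannot be replaced by $\gamma/16$, and $\Delta/40$ in Corollary 5 cannot be replaced by $16\Delta$.
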